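# THE MINIMAX RATE OF CLASSIFICATION WITH MIXING SAMPLES AND DRIFTING MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, the minimax excess misclassification error when the sample is dependent and its marginal distributions drift. The regression function is $\gamma$-Hölder on $[0,1]^d$, the limiting marginal satisfies a density condition, and the Tsybakov exponent is $\tau\le d/\gamma$. The cost of dependence is given by one fixed-point equation, which is the same for $\alpha$-mixing and $\beta$-mixing. For mixing coefficients of order $k^{-\vartheta}$, $\vartheta\neq1$, it gives the exponent
$$\frac{1+\tau}{1+d/\gamma+\tau/\vartheta+\max\{1,1/\vartheta\}}.$$
Thus, when $\tau>0$, every algebraic mixing rate costs a power of the sample size. Exponential mixing costs an exact power of its logarithm. We also find the exact cost of drift, and the smaller cost of dependence when the labels are conditionally independent. One classifier attains all these rates without knowing the mixing rate, the drift or the noise exponent. The main tool is an independent-block inequality for strongly mixing sequences whose error, summed over the cells of a partition, does not depend on the number of cells.

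**Keywords** Binary classification, minimax rate, mixing sequence, drifting marginals, Tsybakov noise condition.

**MSC(2010)** 68Q32, 62H30, 62C20, 60E15.

## 1. Introduction

Data recorded over time are usually dependent, and their distribution may still be changing while they are collected. A theory of classification for such data should say how much accuracy is lost for each reason, and whether the loss belongs to the problem or only to the method.

Most existing results are upper bounds. Yu [20] developed the independent-block method for $\beta$-mixing sequences. Smale and Zhou [16] introduced marginals that converge in the dual of a Hölder space. Guo and Shi [9] combined the two for regularized classifiers, and Benabid, Su and Xiang [2] did so for large margin unified machines. When $\beta(k)\lesssim k^{-\vartheta}$, the analysis in [2] replaces the sample size $m$ by almost $m^{\vartheta/(1+\vartheta)}$, and its exponents stay below $\vartheta/(2+2\vartheta)$. The authors attribute the gap between their rates and the i.i.d. rates to the weaker sampling assumptions.

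Fast rates under geometric mixing appear in [10, 17], and under nonstationary $\beta$-mixing in [4]. Deb and Mukherjee [6] treat classification under a margin condition, with localized bounds that also require decay of the $\rho$-mixing coefficients. A lower bound of square-root order in terms of the mixing time of a Markov chain is given in [15]. For quadratic risks, on the other hand, sufficiently fast algebraic mixing can cost nothing in the rate [14, 18, 21]. These results leave open which loss is unavoidable in classification.

We answer this question for the distributions studied by Audibert and Tsybakov [1] in the i.i.d. case. Let $X=[0,1]^d$ and $Y=\{-1,1\}$. A distribution $P$ on $X\times Y$ is specified by its marginal $P_X$ and its regression function $f_P(x)=\mathbb E(y\mid x)$, which we take to be defined on all of $X$. The Bayes rule is $f_c=\operatorname{sgn}(f_P)$. The excess misclassification error of $\mathcal C:X\to Y$ is
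$$\mathcal E(\mathcal C)=P(\mathcal C(x)\ne y)-P(f_c(x)\ne y)=\int_X|f_P|\,\mathbf 1_{\{\mathcal C\ne f_c\}}\,dP_X .$$

Our sampling model contains that of [2], since it also allows $\alpha$-mixing and polynomial drift. Our conditions on $P$ are smoothness and density conditions, in place of the kernel approximation conditions of [2]. In this setting we prove upper and lower bounds that match without logarithmic gaps. The lower bounds hold for every learning algorithm.

## 2. Notations and main results

Throughout, $|\cdot|$ is the maximum norm on $\mathbb R^d$ and $B(x,r)$ is the corresponding closed ball. Fix $\gamma>0$ and $0\le\tau\le d/\gamma$. This is the range in which the lower bound of [1] is proved. Put $\ell=\lceil\gamma\rceil-1$.

**Assumption 2.1.** *For every $x\in X$ there is a polynomial $T_x$ of degree at most $\ell$ with $|f_P(x')-T_x(x')|\le L|x'-x|^\gamma$ for all $x'\in X$.*

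**Assumption 2.2.** *$P_X(|f_P|\le u)\le C_\tau u^\tau$ for all $u>0$.*

**Assumption 2.3.** *$P_X$ has a density bounded by $1/c_0$, and $P_X(B(x,r))\ge c_0r^d$ for all $x\in\operatorname{supp}P_X$ and $0<r\le1$.*

Let $\mathfrak P$ be the class of distributions satisfying these assumptions. In lower bounds we suppose that $c_0$ is small enough in terms of $d$, and that $C_\tau$ is large enough in terms of $d,\gamma,\tau,L$. Some such convention is needed for $\mathfrak P$ to be nonempty.

For $0<s\le1$ let $\|g\|_{C^s}=\sup|g|+\sup_{x\ne x'}|g(x)-g(x')|/|x-x'|^s$.

**Definition 2.1.** Let $0<b\le\infty$ and $C_b>0$. A sequence $z_t=(x_t,y_t)$, $t\ge1$, is a *sampling process for $P$* if $\mathbb E(y_t\mid x_t)=f_P(x_t)$ and the law $P_X^{(t)}$ of $x_t$ satisfies
$$\Big|\int g\,dP_X^{(t)}-\int g\,dP_X\Big|\le C_b\,t^{-b}\|g\|_{C^s},\qquad g\in C^s(X).\tag{2.1}$$
For $b=\infty$ we require $P_X^{(t)}=P_X$ and read all drift terms as zero.

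**Definition 2.2.** Consider the past $(z_1,\dots,z_t)$ and the future $(z_{t+k},z_{t+k+1},\dots)$. The coefficient $\alpha(k)$ is the supremum of $|\operatorname{Prob}(A\cap B)-\operatorname{Prob}(A)\operatorname{Prob}(B)|$ over $t$, past events $A$ and future events $B$. The coefficient $\beta(k)$ is the supremum over $t$ of the total variation distance between the joint law of past and future and the product of their laws. Thus $\alpha(k)\le\beta(k)$.

A *mixing rate* is a nonincreasing function $w:\{1,2,\dots\}\to[0,\infty)$ such that $w(2k)\le q\,w(k)$ for all $k$ and some $q\in(0,1)$. Examples are $w=0$, $w_0k^{-\vartheta}$ and $w_0\exp(-w_1k^\vartheta)$, with any $w_0,w_1,\vartheta>0$.

Set $\bar w(u)=1$ for $0\le u<1$ and $\bar w(u)=\min\{1,w(\lfloor u\rfloor)\}$ for $u\geq 1$. Define
$$\Phi(a,n)=\frac1n\int_0^n\min\{a,\bar w(u)\}\,du .$$
Let $\varepsilon_m$ be the unique solution in $(0,1]$ (see Lemma 3.1) of
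$$\varepsilon^{1+\tau}=\Phi\big(\varepsilon^\tau,\;m\,\varepsilon^{1+d/\gamma}\big),\tag{2.2}$$
and let
$$\kappa=\begin{cases}\dfrac{\gamma\tau+\gamma}{\gamma\tau+s},&\gamma<s,\\[3mm] \dfrac{d+\gamma}{d+s},&\gamma\ge s.\end{cases}$$

We now define the classifier. It uses the last $m'=\lceil m/2\rceil$ observations, and $\sum_t$ denotes summation over them. Fix a Lipschitz function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-3/2,3/2]^d$ and vanishes outside $(-5/2,5/2)^d$. For a dyadic cube $Q\subset X$ with side $h$ and center $x_Q$, put $\psi_Q(x)=\psi((x-x_Q)/h)$. Let $\hat f_Q$ minimize
$$\sum_t\psi_Q(x_t)\,(y_t-f(x_t))^2$$
over polynomials $f$ of degree at most $\ell$, with ties broken by a fixed measurable rule.

**Definition 2.3.** Given $x$, examine the dyadic cubes $Q\ni x$ of sides $h=1,\frac12,\frac14,\dots$, as long as $h\ge1/m$. At the first cube with $|\hat f_Q(x)|>A_hh^\gamma$, stop and set $\mathcal C_{\mathbf z}(x)=\operatorname{sgn}\hat f_Q(x)$. If there is no such cube, set $\mathcal C_{\mathbf z}(x)=1$.

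Here the $A_h$ are any numbers in a fixed interval $[A_0,A]$, where $A_0=A_0(d,\gamma,L,c_0)\ge1$ is given by Lemma 3.2. The classifier does not use $w$, $\tau$, $s$ or $b$. Coarse-to-fine rules of this kind come from active learning [12], and local choices of scale are used under covariate shift in [11].

Define
$$\mathcal M_m^\alpha=\inf_{\hat{\mathcal C}}\ \sup\ \mathbb E\,\mathcal E(\hat{\mathcal C}).$$
The infimum is over all classifiers built from $z_1,\dots,z_m$. The supremum is over $P\in\mathfrak P$ and sampling processes for $P$ with $\alpha(k)\le w(k)$ for all $k$. Define $\mathcal M_m^\beta$ in the same way with $\beta(k)\le w(k)$.

**Theorem 2.1.** *For every mixing rate $w$ and all $m\ge2$,*
$$c\big(\varepsilon_m^{1+\tau}+m^{-b\kappa}\big)\le\mathcal M_m^\beta\le\mathcal M_m^\alpha\le C\big(\varepsilon_m^{1+\tau}+m^{-b\kappa}\big).$$
*The upper bound is attained by $\mathcal C_{\mathbf z}$. The positive constants $c,C$ do not depend on $m$, and depend on $w$ only through $q$. The first term is necessary already for strictly stationary processes, and the second for independent ones.*

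**Corollary 2.1.** *As $m\to\infty$, the term $\varepsilon_m^{1+\tau}$ has the following order.*

| $w(k)$ | $\varepsilon_m^{1+\tau}$ |
|---|---|
| $0$ | $m^{-\frac{1+\tau}{2+d/\gamma}}$ |
| $w_0e^{-w_1k^\vartheta}$, with $\tau=0$ | $m^{-\frac1{2+d/\gamma}}$ |
| $w_0e^{-w_1k^\vartheta}$, with $\tau>0$ | $\big((\log m)^{1/\vartheta}/m\big)^{\frac{1+\tau}{2+d/\gamma}}$ |
| $w_0k^{-\vartheta}$, $\vartheta>1$ | $m^{-\frac{1+\tau}{2+d/\gamma+\tau/\vartheta}}$ |
| $w_0k^{-1}$ | $(\log m/m)^{\frac{1+\tau}{2+d/\gamma+\tau}}$ |
| $w_0k^{-\vartheta}$, $\vartheta<1$ | $m^{-\frac{1+\tau}{1+d/\gamma+(1+\tau)/\vartheta}}$ |

The first row is the rate of [1]. When $\tau=0$, summable mixing coefficients cost nothing. When $\tau>0$, every algebraic rate costs a power of $m$. The reason is that the difficult inputs form a set of small probability, and a mixing condition permits long memory on such a set.

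Substituting $m^{\vartheta/(1+\vartheta)}$ for $m$ in the i.i.d. rate always overstates this cost. For $d=\gamma=\tau=1$ and $\vartheta=2$, the i.i.d. exponent is $2/3$, the substitution gives $4/9$, and the true exponent is $4/7$.

The cost of drift is linear in the distance $m^{-b}$ only when $\gamma=s$. Exponential convergence of the marginals, as assumed in [2], does not affect the rate.

As in [2], Definition 2.1 allows the label noise to be dependent. The next theorem isolates the effect of dependent inputs. We call the labels *conditionally independent* if, given all the inputs, they are independent with means $f_P(x_t)$.

**Theorem 2.2.** *Let $w(k)=w_0k^{-\vartheta}$ with $\vartheta\ne\gamma/d$. Restrict the suprema in $\mathcal M_m^\alpha$ and $\mathcal M_m^\beta$ to processes with conditionally independent labels. Then both minimax risks have order*
$$m^{-\frac{1+\tau}{d/\gamma+\max\{2,\,\tau/\vartheta\}}}+m^{-\vartheta}+m^{-b\kappa},$$
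*and the same classifier $\mathcal C_{\mathbf z}$ attains this order.*

Under $\beta$-mixing without drift, the smoothness need not be known either.

**Theorem 2.3.** *There is a classifier depending only on the sample with the following property. Whenever $\tau<d/\gamma$, $b=\infty$ and $\beta(k)\le w(k)$ for a mixing rate $w$, its expected excess error is $O(\varepsilon_m^{1+\tau})$, uniformly over $\mathfrak P$ and over these processes.*

## 3. Error analysis

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $m$, $P$, the process or the scale $h$. We begin with the properties of equation (2.2).

**Lemma 3.1.** *Equation (2.2) has a unique solution $\varepsilon=\varepsilon_m$ in $(0,1]$. With $n=m\varepsilon^{1+d/\gamma}$, the following hold.*

*(i) $n\ge1$ and $\varepsilon\ge m^{-\gamma/(2\gamma+d)}$.*

*(ii) $\Phi(a,k)\le\varepsilon^{1+\tau}+\varepsilon a$ for $a\ge0$ and $k\ge n$.*

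*(iii) If $\varepsilon<1$, then $w(\lfloor n\rfloor)\le\varepsilon^{1+\tau}$.*

*(iv) $\Phi(u^\tau,mu^{1+d/\gamma})\ge u^\tau\varepsilon$ for $0<u\le\varepsilon$.*

*(v) $\varepsilon_{m_1}\le4\varepsilon_m$ for $m/4\le m_1\le m$.*

**Proof.** The function $\Phi$ is concave and nondecreasing in its first argument and vanishes when that argument is zero. It is nonincreasing in the second argument, while $k\Phi(a,k)$ is nondecreasing in $k$. Hence
$$F_m(u)=u^{-\tau}\Phi(u^\tau,mu^{1+d/\gamma})$$
is continuous and nonincreasing on $(0,1]$. It is at most $1$, and equals $1$ when $mu^{1+d/\gamma}\le1$. So it has a unique fixed point, and (iv) holds.

If $n<1$, then $\varepsilon=1$ and $n=m$, which is impossible. Therefore $\varepsilon n=\varepsilon^{-\tau}n\Phi(\varepsilon^\tau,n)\ge1$, proving (i). Part (ii) follows from $\Phi(a,k)\le\max\{1,a\varepsilon^{-\tau}\}\Phi(\varepsilon^\tau,n)$. Part (iii) follows from $\varepsilon^{1+\tau}\ge\min\{\varepsilon^\tau,\bar w(n)\}$. Part (v) follows from $F_{m_1}\le4F_m$ and monotonicity. □

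### 3.1. Error decomposition

We consider only dyadic cubes of side at least $1/m$ that meet $\operatorname{supp}P_X$. Let $U_Q(x)\in\mathbb R^D$ be the vector of monomials of degree at most $\ell$ in $(x-x_Q)/(3h)$. Its first entry is $1$, and all its entries are bounded by $1$ where $\psi_Q\neq0$. Put
$$G_Q=\frac1{h^d}\int\psi_QU_QU_Q^\top\,dP_X,\qquad \hat G_Q=\frac1{m'h^d}\sum_t(\psi_QU_QU_Q^\top)(x_t),$$
$$\xi_Q=\frac1{m'h^d}\sum_t(\psi_QU_Q)(x_t)\,\big(y_t-f_P(x_t)\big).$$
Note that $\mathbb E\xi_Q=0$.

The smallest eigenvalue of $G_Q$ is at least $3\mu$ for some $\mu=\mu(d,\gamma,c_0)\in(0,1)$. Indeed, after rescaling, $h^{-d}P_X$ has mass at least $c_0$ and density at most $1/c_0$ on $[-3/2,3/2]^d$. By compactness there is $r>0$ with the following property: every polynomial with a unit coefficient vector has absolute value at most $r$ on a subset of this cube of volume at most $c_0^2/2$. The eigenvalue is therefore at least $r^2c_0/2$.

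Let $\zeta=\mu/D$, and write $\|\cdot\|_{\max}$ for the largest absolute entry. We call $Q$ *drifted* if $\|\mathbb E\hat G_Q-G_Q\|_{\max}>\zeta$. We call $Q$ *perturbed* if it is not drifted and
$$\|\hat G_Q-\mathbb E\hat G_Q\|_{\max}>\zeta\qquad\text{or}\qquad\|\xi_Q\|_{\max}>\zeta h^\gamma.\tag{3.1}$$
All other cubes are *good*. Being drifted is a deterministic property.

**Lemma 3.2.** *There is $A_0=A_0(d,\gamma,L,c_0)\geq1$ such that $|\hat f_Q-f_P|\le A_0h^\gamma$ on every good cube $Q$.*

**Proof.** For a good cube the smallest eigenvalue of $\hat G_Q$ is at least $\mu$, and $(\hat G_Q)_{11}\le5^d/c_0+2$. Let $\hat\theta$ and $\theta$ be the coefficient vectors of $\hat f_Q$ and $T_{x_Q}$. The normal equations give
$$\hat G_Q(\hat\theta-\theta)=\xi_Q+\frac1{m'h^d}\sum_t\big(\psi_QU_Q\,(f_P-T_{x_Q})\big)(x_t).$$
Each entry on the right is bounded by $\zeta h^\gamma+L(5h/2)^\gamma(\hat G_Q)_{11}$. So $\|\hat\theta-\theta\|_2\lesssim h^\gamma$, and Assumption 2.1 finishes the proof. □

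Put $A_1=2^{\gamma+1}A$. Let $H(x)$ be the largest side of a drifted cube containing $x$, with $H(x)=0$ if there is none. For $Q$ of side $h$ let $\pi_Q=P_X(Q\cap\{|f_P|\le A_1h^\gamma\})$. Then
$$\pi_Q\lesssim h^d,\qquad\sum_{Q\text{ of side }h}\pi_Q\lesssim h^{\gamma\tau}.\tag{3.2}$$

**Lemma 3.3.** *For $m^{-\gamma}\le\varepsilon_*\le1$,*
$$\mathbb E\,\mathcal E(\mathcal C_{\mathbf z})\lesssim\varepsilon_*^{1+\tau}+\mathcal P+\sum_{h\text{ dyadic}:\ \varepsilon_*\le h^\gamma\le1}\mathcal S_h ,$$
*where the **drift error** and the **sample error at scale $h$** are*
$$\mathcal P=\int|f_P|\,\mathbf 1_{\{|f_P|\le A_1H^\gamma\}}\,dP_X,\qquad\mathcal S_h=h^\gamma\sum_{Q\text{ of side }h}\pi_Q\operatorname{Prob}(Q\text{ is perturbed}).$$

**Proof.** Points with $|f_P|\le A_1\varepsilon_*$ contribute $O(\varepsilon_*^{1+\tau})$. For any other $x\in\operatorname{supp}P_X$, let $h_x\le1$ be the largest dyadic number with $|f_P(x)|>2Ah_x^\gamma$. Then $|f_P(x)|\le A_1h_x^\gamma$, so $h_x^\gamma>\varepsilon_*$.

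Suppose that all cubes containing $x$ of side at least $h_x$ are good. By Lemma 3.2 the rule stops at one of them. At that cube $|\hat f_Q(x)|>|\hat f_Q(x)-f_P(x)|$, so the sign is correct.

Consequently, a misclassified $x$ lies in a drifted or perturbed cube of some side $h\ge h_x$, and $|f_P(x)|\le A_1h^\gamma$. Integrating gives the result. □

### 3.2. Bounds on drift error

We test (2.1) on all scales at once. This avoids a logarithmic loss at $\gamma=s$.

**Proposition 3.1.** *$\mathcal P\lesssim m^{-b\kappa}$.*

**Proof.** For $b=\infty$ no cube is drifted. Otherwise let $\delta=C_b(m/2)^{-b}$, and let $\bar P$ be the average of the last $m'$ marginals.

Fix an entry $(i,j)$ and consider the cubes with $|(\mathbb E\hat G_Q-G_Q)_{ij}|>\zeta$. Choose greedily, in order of decreasing side, a subfamily $\mathcal V$ whose open concentric dilates $5Q$ are disjoint. Every cube under consideration lies in $15Q'$ for some $Q'\in\mathcal V$ of at least the same side. Let
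$$g=\sum_{Q\in\mathcal V}\pm h_Q^s\,\psi_QU_{Q,i}U_{Q,j}.$$
The summands have uniformly bounded $C^s$ norms and are nonzero on disjoint sets. Hence $\|g\|_{C^s}\lesssim1$. With suitable signs, (2.1) gives
$$\zeta\sum_{Q\in\mathcal V}h_Q^{d+s}\le\int g\,d(\bar P-P_X)\lesssim\delta .$$
Summing over the entries and using the upper bound on the density, we obtain
$$\int H^s\,dP_X\lesssim\delta,\qquad\sup H\lesssim\delta^{1/(d+s)}.$$

If $\gamma\ge s$, then $\mathcal P\lesssim\int H^\gamma dP_X\lesssim\delta^{1+(\gamma-s)/(d+s)}=\delta^\kappa$.

If $\gamma<s$, then $|f_P|\lesssim u^{1-s/\gamma}H^s$ on $\{u<|f_P|\le A_1H^\gamma\}$. Thus $\mathcal P\lesssim u^{1+\tau}+u^{1-s/\gamma}\delta$ for every $u>0$. Take $u=\delta^{\gamma/(\gamma\tau+s)}$. □

### 3.3. Bounds on sample error

We use the following inequality of Dehling and Philipp [7], which is a consequence of Grothendieck's inequality. Let $U,V$ be bounded random vectors in a real separable Hilbert space, measurable with respect to a past and a future at lag $k$. Then
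$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha(k)\,\operatorname{ess\,sup}\|U\|\,\operatorname{ess\,sup}\|V\|$$
with an absolute constant $C$. Multiplying coordinates by constants of modulus one gives, for complex vectors,
$$\sum_Q|\operatorname{Cov}(U_Q,V_Q)|\le C\alpha(k)\,\operatorname{ess\,sup}\|U\|_2\,\operatorname{ess\,sup}\|V\|_2,\tag{3.3}$$
where $\operatorname{Cov}(U_Q,V_Q)=\mathbb EU_QV_Q-\mathbb EU_Q\,\mathbb EV_Q$.

For a single function, the next proposition is a Fuk–Nagaev inequality of the type proved by Rio [14]. Applying that inequality to each cell would multiply its remainder by the number of cells. Here the *sum* of all the remainders obeys the bound for one. We compare characteristic functions, following Volkonskii and Rozanov [19], along a dyadic splitting of time (compare [13]). The variance bound is in the spirit of [14, 18].

**Proposition 3.2.** *Let $z_1,\dots,z_m$ satisfy $\alpha\le w$, and let $(g_Q)$ be a finite family of measurable functions with $\sum_Q|g_Q|\le1$. Divide the sample into consecutive blocks of length $k$, the last possibly shorter. Let $v_Q$ be the sum of the variances of the block sums of $g_Q$. Then for every $\Delta>0$,*
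$$\operatorname{Prob}\Big(\Big|\sum_{t=1}^m\big(g_Q(z_t)-\mathbb Eg_Q(z_t)\big)\Big|\ge\Delta\Big)\le4\Big(1+\frac{k\Delta}{2v_Q}\Big)^{-\Delta/(16k)}+\rho_Q,\tag{3.4}$$
*where $\rho_Q\ge0$, the first term is zero if $v_Q=0$, and*
$$\sum_Q\rho_Q\le\frac{C}{1-q}\,\frac{m\,w(k)}{\Delta}.\tag{3.5}$$
*Moreover, for every deterministic subfamily $E$,*
$$\sum_{Q\in E}v_Q\le Cmk\,\Phi(p_E,k),\qquad p_E=\frac1m\sum_{t=1}^m\sum_{Q\in E}\mathbb E|g_Q(z_t)|.\tag{3.6}$$
*The constants $C$ are absolute.*

**Proof.** *Step 1: characteristic functions.* Let $Y_1,\dots,Y_r$ be the vectors of block sums over the blocks of one parity. They satisfy $\|Y_j\|_1\le k$, and their $\alpha$-coefficient at lag $l$ is at most $w(lk)$. Append zero vectors so that $r$ is the next power of two. We may suppose $rk\le4m$, since for $k\ge m$ there is only one block and the discrepancy below vanishes.

Fix $\omega\in\mathbb R$. For an interval $I\subset\{1,\dots,r\}$ define
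$$e_{I,Q}=\exp\Big(\mathrm i\omega\sum_{j\in I}Y_{j,Q}\Big),\qquad\Theta(I)=\sum_Q\Big|\mathbb Ee_{I,Q}-\prod_{j\in I}\mathbb Ee_{\{j\},Q}\Big| .$$
Since $|e^{\mathrm iu}-1|^2\le2|u|$,
$$\|e_I-\mathbf 1\|_2^2\le2|\omega|k|I|.\tag{3.7}$$
If $I$ has left and right halves $I'$ and $I''$ of length $2^p$, then
$$\Theta(I)\le\Theta(I')+\Theta(I'')+\sum_Q|\operatorname{Cov}(e_{I',Q},e_{I'',Q})|.\tag{3.8}$$

For $0\le j\le p$, obtain $I'_j$ from $I'$ by deleting the $2^j-1$ indices nearest to $I''$. Put $I'_{p+1}=\emptyset$ and $u_j=e_{I'_j}-e_{I'_{j+1}}$. Then $e_{I'}-\mathbf 1=\sum_{j\le p}u_j$, and (3.7) gives $\|u_j\|_2^2\le2^{j+1}|\omega|k$. Define $\tilde u_l$ symmetrically from $I''$.

The indices on which $u_j$ and $\tilde u_l$ depend are at distance at least $2^j+2^l-1\ge2^{\max\{j,l\}}$. By (3.3), the last sum in (3.8) is at most
$$C|\omega|k\sum_{j,l\le p}2^{(j+l)/2}\,w(2^{\max\{j,l\}}k)\le C'|\omega|k\sum_{j\le p}2^jw(2^jk).$$
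There are $r2^{-p-1}$ dyadic intervals of length $2^{p+1}$, and $\Theta$ vanishes on singletons. Iterating (3.8) therefore gives
$$\Theta(\{1,\dots,r\})\le C'|\omega|kr\sum_{j\ge0}w(2^jk)\le\frac{4C'}{1-q}\,|\omega|\,m\,w(k).\tag{3.9}$$

*Step 2: tails.* Let $S_Q=\sum_j(Y_{j,Q}-\mathbb EY_{j,Q})$, and let $S_Q^*$ be the same sum formed from independent copies of the $Y_j$. Centering multiplies both characteristic functions by the same factor of modulus one.

Choose a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Then
$$\operatorname{Prob}(|S_Q|\ge\Delta/2)\le\operatorname{Prob}(|S_Q^*|>\Delta/4)+|\mathbb E\varphi(S_Q/\Delta)-\mathbb E\varphi(S_Q^*/\Delta)|.$$
Since $\int|\omega\hat\varphi(\omega)|\,d\omega<\infty$, Fourier inversion and (3.9) show that the last terms, summed over $Q$, obey (3.5).

For independent centered summands bounded by $B$ with total variance at most $v$, Bennett's inequality implies
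$$\operatorname{Prob}(|S^*|>u)\le2(1+Bu/v)^{-u/(2B)}.$$
Take $B=2k$ and $u=\Delta/4$, and add the bounds for the two parities. This proves (3.4).

*Step 3: variances.* Let $p_{E,t}=\sum_{Q\in E}\mathbb E|g_Q(z_t)|\le1$. The sum $\sum_{Q\in E}|\operatorname{Cov}(g_Q(z_t),g_Q(z_{t+l}))|$ is at most $2p_{E,t}$. For $l\ge1$ it is also at most $Cw(l)$, by (3.3). Summing over $0\le l<k$ and over $t$ gives
$$\sum_{Q\in E}v_Q\le Ck\sum_{t=1}^m\Phi(p_{E,t},k).$$
Concavity yields (3.6). □

**Proposition 3.3.** *Suppose that $\alpha\le w$. There are constants $\lambda_0>1$ and $\nu>0$ such that, whenever $h^\gamma=\lambda\varepsilon_m\le1$ with $\lambda\ge\lambda_0$,*
$$\mathcal S_h\lesssim\lambda^{-\nu}\varepsilon_m^{1+\tau}.$$

**Proof.** Write $\varepsilon=\varepsilon_m$ and $n=m\varepsilon^{1+d/\gamma}$. It suffices to treat one entry in (3.1) at a time. For the non-drifted cubes of side $h$, take accordingly
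$$g_Q=\frac{\psi_QU_{Q,i}U_{Q,j}}{2\cdot5^d}\qquad\text{or}\qquad g_Q=\frac{\psi_QU_{Q,i}\,(y-f_P)}{2\cdot5^d}.$$
Then $\sum_Q|g_Q|\le1$. Because these cubes are not drifted, every subfamily $E$ satisfies
$$p_E\lesssim a_E:=|E|h^d.\tag{3.10}$$

Apply Proposition 3.2 to the last $m'$ observations, with
$$\Delta=\frac{\zeta m'h^{d+\gamma}}{2\cdot5^d}\asymp\lambda^{1+d/\gamma}n,\qquad k=\lceil\sqrt\lambda\,n\rceil .$$
Since $h\le1$, either event in (3.1) requires a deviation of at least $\Delta$ in some entry.

Let $E=\{Q:v_Q>\lambda^{-1/2}\Delta^2\}$. By (3.6) and (3.10), $|E|\lambda^{-1/2}\Delta^2\lesssim mk\,\Phi(a_E,k)$. With Lemma 3.1(ii), this becomes
$$h^\gamma a_E\le C\lambda^{-d/\gamma}(\varepsilon^{1+\tau}+\varepsilon a_E).$$
For $\lambda_0\ge2C$ the last term can be absorbed on the left. Hence
$$h^\gamma a_E\lesssim\lambda^{-d/\gamma}\varepsilon^{1+\tau}.$$

For $Q\notin E$, the inequality $\log(1+u)\ge u/(1+u)$ bounds the first term of (3.4) by
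$$4\exp\Big(-\frac{\Delta^2}{16(2v_Q+k\Delta)}\Big)\le4e^{-c\sqrt\lambda}.$$

Finally, (3.5), the inequality $w(2k)\le qw(k)$ and Lemma 3.1(iii) give
$$h^{d+\gamma}\sum_Q\rho_Q\lesssim w(k)\lesssim\lambda^{-\frac12\log_2(1/q)}\,\varepsilon^{1+\tau}.$$
Combining the three estimates with (3.2), we obtain
$$\mathcal S_h\lesssim\varepsilon^{1+\tau}\Big(\lambda^{-d/\gamma}+\lambda^{1+\tau}e^{-c\sqrt\lambda}+\lambda^{-\frac12\log_2(1/q)}\Big).\qquad\square$$

### 3.4. Hard distributions and hard processes

We use a hypercube of distributions of the type in [1]. Let $0<h\le1/8$, and let $K$ be either $1$ or
$$K_h=\lceil h^{\gamma\tau/d-1}/8\rceil .$$
Put $R=Kh$ and $a=R^d$. In both cases $R\le1/4$ and $a\le2^dh^{\gamma\tau}$. For $K=K_h$ we also have $a\ge8^{-d}h^{\gamma\tau}$.

Divide $[0,R]^d$ into $K^d$ cells of side $h$. The *core* of a cell is the concentric cube of side $h/2$. Let $X_1$ be the union of the cores, and let $X_0=X\setminus[0,2R]^d$. Let $P_X$ have density $2^d$ on $X_1$, and spread the remaining mass $1-a$ uniformly over $X_0$. Each core has mass $h^d$, and the density on $X_0$ lies in $[1,2]$.

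Choose smooth functions $\chi,\phi:\mathbb R^d\to[0,1]$ as follows. The function $\chi$ vanishes on $[-1,1]^d$ and equals $1$ outside $[-2,2]^d$. The function $\phi$ equals $1$ on $[-\frac14,\frac14]^d$ and vanishes outside $[-\frac38,\frac38]^d$. For signs $\sigma=(\sigma_Q)$ indexed by the cells, let $P_\sigma$ have marginal $P_X$ and regression function
$$f_\sigma(x)=c_1\|x\|_2^\gamma\,\chi(x/R)+c_1h^\gamma\sum_Q\sigma_Q\,\phi\big((x-x_Q)/h\big).$$

**Lemma 3.4.** *For a sufficiently small $c_1=c_1(d,\gamma,L)\in(0,1]$, every $P_\sigma$ belongs to $\mathfrak P$. Suppose that a sampling process is given for each $P_\sigma$. If the laws of the samples are within total variation distance $1-\eta$ whenever two sign vectors differ in one cell, then every classifier satisfies*
$$\max_\sigma\mathbb E\,\mathcal E(\hat{\mathcal C})\ge\tfrac12\,\eta\,c_1ah^\gamma .$$

**Proof.** The derivatives of order $\ell$ of $\|x\|_2^\gamma\chi(x)$ and of $\phi$ are $(\gamma-\ell)$-Hölder on $\mathbb R^d$. The scaling $F\mapsto r^\gamma F(\cdot/r)$ preserves this seminorm, and the bumps have disjoint supports. For small $c_1$, Assumption 2.1 and $|f_\sigma|\le1$ on $X$ follow.

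We have $|f_\sigma|=c_1h^\gamma$ on $X_1$ and $f_\sigma\ge c_1|x|^\gamma$ on $X_0$. Hence, for $u\le c_1$,
$$P_X(|f_\sigma|\le u)\le2^d(u/c_1)^\tau+2(u/c_1)^{d/\gamma}\le(2^d+2)(u/c_1)^\tau .$$
The final bound is trivial for $u>c_1$. This gives Assumption 2.2.

For Assumption 2.3, note that each point of the closure of $X_0$ lies in a box contained in that closure with all sides at least $1/2$. For $x\in X_1$, the ball $B(x,r)$ receives mass $\gtrsim r^d$ from the core containing $x$ if $r\le4h$. It receives such mass from the whole cells it contains if $4h<r\le8R$, and from $X_0$ if $r>8R$.

The last assertion is Assouad's argument. For two sign vectors differing only at $Q$, the two expected excess errors on the core of $Q$ add up to at least $\eta c_1h^{\gamma+d}$. Average over $\sigma$ and sum over $Q$. □

Our dependent samples come from an infinite-server construction (see [5]). The use of rare long sojourns to test mixing inequalities goes back at least to [8].

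Fix finitely many integer lengths $l_j\geq1$, intensities $p_j\geq 0$ with $p=\sum_jp_j>0$, and probability laws $\nu_j$ and $\nu$. To each integer interval of length $l_j$, attach independently a Poisson$(p_j/l_j)$ number of *episodes* of type $j$. Each episode carries an independent mark of law $\nu_j$. At time $t$, output the mark of an episode chosen uniformly among those covering $t$. If none covers $t$, output a fresh draw from $\nu$. These choices and draws are independent over time.

**Lemma 3.5.** *The output is strictly stationary, with marginal law*
$$e^{-p}\nu+c_p\sum_jp_j\nu_j,\qquad c_p=(1-e^{-p})/p,$$
*and it satisfies $\beta(k)\le3\sum_{j:\,l_j>k}p_j$.*

**Proof.** Stationarity follows from the construction. The numbers of episodes of each type covering $t$ are independent Poisson$(p_j)$ variables, which gives the marginal law.

Some episode covers both $t$ and $t+k$ with probability at most $\pi=\sum_{l_j>k}p_j$. If all such episodes are deleted, the past and the future become independent. The deletion changes their joint law by at most $\pi$ in total variation, and the product of their laws by at most $2\pi$. □

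## 4. Proofs of main results

**Proof of Theorem 2.1.** *Upper bound.* If $\lambda_0\varepsilon_m>1$, the bound is trivial. Otherwise apply Lemma 3.3 with $\varepsilon_*=\lambda_0\varepsilon_m$, which is allowed by Lemma 3.1(i). Proposition 3.1 bounds $\mathcal P$. By Proposition 3.3, the sum of the $\mathcal S_h$ is at most a convergent geometric series times $\varepsilon_m^{1+\tau}$. The middle inequality of the theorem follows from $\alpha\le\beta$.

*Lower bound due to dependence.* The idea is to place all the information about $\sigma$ in the episodes, with more bias in the longer ones. Put
$$\varepsilon=\min\{8^{-\gamma},16^{-d}/512\}\,\varepsilon_m,\qquad h=\varepsilon^{1/\gamma},\qquad K=K_h,\qquad n=mh^d\varepsilon\le m .$$
Lemma 3.1(iv), concavity and $8^{-d}\varepsilon^\tau\le a\le2^d\varepsilon^\tau$ give
$$\Phi(a,n)\ge8^{-d}\varepsilon^\tau\varepsilon_m\ge512\,a\varepsilon.\tag{4.1}$$

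Let $J\ge0$ be the least integer with $2^{J+1}-1\ge n$. For $0\le j\le J$ set
$$l_j=2^j,\qquad W_j=\tfrac14\min\{a,\bar w(2^j-1)\},\qquad p_j=W_j-W_{j+1},$$
where $W_{J+1}=0$. Then $p=a/4$ and $\frac12\le c_p\le1$. Also $\sum_{l_j>k}p_j\le w(k)/4$, so Lemma 3.5 gives $\beta\le w$.

Let $\Psi=\sum_j2^jp_j$. Clearly $\Psi\ge a/4$. Summation by parts, monotonicity of $\bar w$ and (4.1) give
$$\Psi\ge\frac12\sum_{j\le J}2^jW_j\ge\frac n8\,\Phi(a,n)\ge64\,na\varepsilon.\tag{4.2}$$
Define the biases
$$u_j=\frac{c_1a\varepsilon\,2^j}{c_p\Psi}.$$
We have $u_0\le8\varepsilon\le1/2$. For $1\le j\le J$ we have $2^j<2n$, so $u_j\le1/16$ by (4.2).

Under $\nu_j$, let $x$ have law $P_X(\cdot\mid X_1)$, and let $y$ have conditional mean $\sigma_Qu_j$ on the core of $Q$. We have $c_pp\le a$ and $c_p\sum_jp_ju_j=c_1a\varepsilon$. Therefore
$$P_\sigma-c_p\sum_jp_j\nu_j$$
is a nonnegative measure of mass $e^{-p}$ whose labels on $X_1$ are unbiased. In particular it does not depend on $\sigma$. Let $\nu$ be its normalization. The episode process then has marginal law $P_\sigma$.

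The sample is a function of the episodes meeting $\{1,\dots,m\}$, their marks, and auxiliary variables. Among these, only the labels of the marks have a conditional law depending on $\sigma$. The expected number of such episodes of type $j$ with input in a given core is
$$(m+2^j-1)\,p_j2^{-j}\,\frac{h^d}a\le\frac{2mh^d}{a}\,p_j2^{-j}.$$
Changing the sign of that core contributes Kullback–Leibler divergence $u_j\log\frac{1+u_j}{1-u_j}\le4u_j^2$ for each of them. By the chain rule and data processing, the divergence between the two sample laws is at most
$$\frac{8mh^d}a\sum_jp_j2^{-j}u_j^2=\frac{8c_1^2\,na\varepsilon}{c_p^2\Psi}\le\frac12 .$$
By Pinsker's inequality, Lemma 3.4 applies with $\eta=1/2$. It gives $\mathcal M_m^\beta\gtrsim a\varepsilon\gtrsim\varepsilon_m^{1+\tau}$.

*Lower bound due to drift.* Let $b<\infty$. Obtain $P_X'$ from $P_X$ by moving the mass of each core uniformly onto the part of its cell outside the concentric cube of side $3h/4$. Every $f_\sigma$ vanishes there, and
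$$\Big|\int g\,d(P_X'-P_X)\Big|\le ah^s\|g\|_{C^s}.$$
Take independent observations with marginal $P_X'$ for $t\le m$ and $P_X$ for $t>m$. Condition (2.1) holds if $ah^s\le C_bm^{-b}$. The law of the sample does not depend on $\sigma$, so Lemma 3.4 gives the lower bound $c_1ah^\gamma/2$.

If $\gamma\ge s$, choose $K=1$ and $h=c\,m^{-b/(d+s)}$. If $\gamma<s$, choose $K=K_h$ and $h=c\,m^{-b/(\gamma\tau+s)}$. For small $c$ both choices are admissible, and both give $ah^\gamma\asymp m^{-b\kappa}$. □

**Proof of Corollary 2.1.** With $\varepsilon=\varepsilon_m$ and $n=m\varepsilon^{1+d/\gamma}$, equation (2.2) reads
$$n\varepsilon=\int_0^n\min\{1,\varepsilon^{-\tau}\bar w(u)\}\,du.\tag{4.3}$$
Since $w(k)\to0$, we have $\varepsilon_m\to0$.

For $w=0$ the integral equals $1$. For exponential rates it has order $\min\{n,(1+\tau\log(1/\varepsilon))^{1/\vartheta}\}$. As $\varepsilon\to0$, this forces $m\varepsilon^{2+d/\gamma}\asymp(1+\tau\log(1/\varepsilon))^{1/\vartheta}$. The first three rows follow.

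For algebraic rates put $y=n\varepsilon^{\tau/\vartheta}=m\varepsilon^{1+d/\gamma+\tau/\vartheta}$. A change of variable in (4.3) gives
$$\varepsilon\asymp\frac1y\int_0^y\min\{1,v^{-\vartheta}\}\,dv .$$
Thus $y\to\infty$. Its order is $\varepsilon^{-1}$ for $\vartheta>1$, $\varepsilon^{-1}\log(1/\varepsilon)$ for $\vartheta=1$, and $\varepsilon^{-1/\vartheta}$ for $\vartheta<1$. Solving for $\varepsilon$ gives the remaining rows. □

**Proof of Theorem 2.2.** *Upper bound.* Let $\varepsilon=m^{-1/(d/\gamma+\max\{2,\tau/\vartheta\})}$. We apply Lemma 3.3 with $\varepsilon_*=\lambda_0\varepsilon$ for a large constant $\lambda_0$, the case $\varepsilon_*>1$ being trivial. Fix a scale with $h^\gamma=\lambda\varepsilon$ and $\lambda\ge\lambda_0$.

Suppose that $Q$ is not drifted and the first event in (3.1) fails. Then $\sum_t\psi_Q(x_t)^2\lesssim mh^d$. Conditionally on the inputs, Hoeffding's inequality bounds the probability of the second event by $Ce^{-cmh^{d+2\gamma}}\le Ce^{-c\lambda^2}$.

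For the first event, apply Proposition 3.2 entrywise as before, now with
$$\Delta=\frac{\zeta m'h^d}{2\cdot5^d},\qquad k=\Big\lfloor\frac{\Delta}{16(2+\vartheta)}\Big\rfloor .$$
For large $\lambda_0$ we have $k\ge1$ and $k\asymp mh^d$. Put $r_Q=v_Q/(k\Delta)$. The first term in (3.4) is at most $4\min\{1,2r_Q\}^{2+\vartheta}$.

With $\theta=1/(1+\vartheta)$, the inequality $\min\{a,\bar w\}\le a^{1-\theta}\bar w^{\theta}$ gives $\Phi(a,k)\lesssim a^{1-\theta}k^{-\vartheta\theta}$. For $E=\{Q:r_Q>r\}$, (3.6) and (3.10) give $ra_E\lesssim\Phi(a_E,k)$. Hence
$$a_E\lesssim k^{-\vartheta}r^{-1-\vartheta}.$$
Summing over dyadic $r\le1$ and using (3.5), we obtain
$$h^d\sum_{Q\text{ not drifted}}\operatorname{Prob}\big(\|\hat G_Q-\mathbb E\hat G_Q\|_{\max}>\zeta\big)\lesssim(mh^d)^{-\vartheta}.$$
It follows that
$$\mathcal S_h\lesssim m^{-\vartheta}h^{\gamma-d\vartheta}+(\lambda\varepsilon)^{1+\tau}e^{-c\lambda^2}.$$
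Since $\gamma\ne d\vartheta$, the first terms form a geometric series whose sum is
$$\lesssim m^{-\vartheta}+\varepsilon(m\varepsilon^{d/\gamma})^{-\vartheta}\le m^{-\vartheta}+\varepsilon^{1+\tau}.$$
The second terms sum to $O(\varepsilon^{1+\tau})$. Proposition 3.1 completes the upper bound.

*Lower bound.* Independent observations have conditionally independent labels. So Theorem 2.1 with $w=0$ gives the terms $m^{-(1+\tau)/(2+d/\gamma)}$ and $m^{-b\kappa}$.

For the other two terms we generate only the inputs by Lemma 3.5, and then draw the labels independently with means $f_\sigma(x_t)$. This does not increase $\beta(k)$. If the sample misses a core with probability at least $\eta$, then changing the sign of that core changes the sample law by at most $1-\eta$ in total variation.

First let $h=c\,m^{-1/(d+\gamma\tau/\vartheta)}$ and $K=K_h$. Use one type of episode, with length $l=\lceil mh^d\rceil$, intensity $p=-\log(1-a)\le2a$ and mark law $P_X(\cdot\mid X_1)$. Take $\nu=P_X(\cdot\mid X_0)$, so that the marginal is $P_X$. We have $\beta(k)=0$ for $k\ge l$. For $k<l$ and small $c$,
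$$\beta(k)\le6a\le w_0(mh^d)^{-\vartheta}\le w(k).$$
The number of episodes meeting $\{1,\dots,m\}$ with mark in a given core is Poisson with mean $(m+l-1)ph^d/(la)\le4$. Lemma 3.4 with $\eta=e^{-4}$ gives a lower bound of order $m^{-(1+\tau)/(d/\gamma+\tau/\vartheta)}$.

Next let $h=1/8$ and $K=1$. Use episodes of length $2m$, intensity $p=c\,m^{-\vartheta}$ and mark law $P_X(\cdot\mid X_0)$. For small $c$ we have $\beta\le w$, and $\nu$ can be chosen so that the marginal is $P_X$. With probability at least $1-e^{-p/2}$, some episode covers all of $\{1,\dots,m\}$. In that case the sample misses the core. Lemma 3.4 gives a lower bound of order $m^{-\vartheta}$. □

**Proof of Theorem 2.3.** We may suppose that $m$ is large. Write $\varepsilon=\varepsilon_m$, $n=m\varepsilon^{1+d/\gamma}$ and $M=\lceil\log m\rceil$. Every mixing rate is bounded by an algebraic one, so Corollary 2.1 gives $\varepsilon\lesssim m^{-c}$ for some $c>0$.

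From the first $\lfloor m/3\rfloor$ observations, compute the rule of Definition 2.3 for every degree in $\{0,\dots,M\}$ and every threshold function $A'h^{\gamma'}$ with
$$A'\in\{1,\dots,M\},\qquad\gamma'\in\{j/M:1\le j\le M^2\}.$$
Among these $O(M^4)$ candidates $\mathcal C_j$, select one with the fewest errors on the last $\lfloor m/3\rfloor$ observations. Put $e_j=\mathcal E(\mathcal C_j)$.

One candidate has degree $\ell$, $A'=\lceil A_0\rceil$ and $\gamma-1/M\le\gamma'\le\gamma$. Since $1\le h^{\gamma'-\gamma}\le e$ for $1/m\le h\le1$, Theorem 2.1 applies to it. With Lemma 3.1(v), this gives $\mathbb E\min_je_j\lesssim\varepsilon^{1+\tau}$.

Replacing the joint law of the two subsamples by the product of their laws changes the expected error by at most $w(\lfloor m/3\rfloor)\le\varepsilon^{1+\tau}$. Make this replacement and condition on the first subsample. The functions $g_j=\mathbf 1_{\{\mathcal C_j(x)\ne y\}}-\mathbf 1_{\{f_c(x)\ne y\}}$ satisfy
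$$\int g_j\,dP=e_j,\qquad\int|g_j|\,dP\le C_\tau\varepsilon^\tau+e_j/\varepsilon .$$

Let $k=\lceil n\rceil$. By Berbee's coupling lemma [3, 18], the validation blocks of length $k$ have copies that are independent within each parity. Each copy differs from its original with probability at most $w(k)\le\varepsilon^{1+\tau}$. Let $\hat e_j$ and $\hat e_j^*$ be the averages of $g_j$ over the original and the coupled validation samples. By (3.6) and Lemma 3.1(ii),
$$\operatorname{Var}\hat e_j^*\lesssim\frac km(\varepsilon^{1+\tau}+e_j)\lesssim\varepsilon^{1+d/\gamma}(\varepsilon^{1+\tau}+e_j).$$

Put $\Xi=\max_j(|\hat e_j-e_j|-e_j/2)_+$. Apply the inequality $(|u|-v)_+\le u^2/(4v)$ with $u=\hat e_j^*-e_j$ and $v=(e_j+\varepsilon^{1+\tau})/2$. Adding the coupling error gives
$$\mathbb E\,\Xi\lesssim\varepsilon^{1+\tau}+M^4\varepsilon^{1+d/\gamma}\lesssim\varepsilon^{1+\tau},$$
where the last step uses $\tau<d/\gamma$. The selected candidate minimizes $\hat e_j$, so its excess error is at most $3\min_je_j+4\Xi$. Taking expectations proves the theorem. □
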